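# Rigidity of a Single Conditional Quantile in Monotone Markov Random Fields

Claude

*Autonomous unpublished manuscript*

We consider a Markov random field with positive, regular conditional densities and strictly monotone interactions. We show that if the state space is $\mathbb R$ and a single conditional quantile, for instance the median, is linear in the neighbouring values, then the field is auto-normal. The result needs a condition on the vicinities, met by every stationary lattice field whose vicinity is not contained in a line, and one of three side conditions on tails, ellipticity or symmetry. Under the symmetry condition, or under the tail condition and a range condition, one conditional quantile is additive up to an unknown link if and only if the field is one of Besag's auto-models.

## 1. Introduction

This paper concerns the possible shapes of the conditional quantiles of a random field. To predict the value at one site from the $d$ sites around it, Ould Abdi et al. [1] suppose that the field is Markov, estimate the conditional median by a kernel method, and take two further quantiles as the ends of a predictive interval. Their normal limit holds at the rate $(\widehat{\mathbf n}h^d)^{-1/2}$, where $\widehat{\mathbf n}$ is the sample size and $h$ the bandwidth. Related predictors are studied by Biau and Cadre [2], Hallin et al. [3], and Dabo-Niang and Thiam [4].

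With the eight neighbours used in [1], this rate is slow, and one would like to know when that price has to be paid. Can a non-Gaussian field have a linear conditional median, so that a predictor of kriging type is already optimal for absolute error? Can it have an additive or a single-index median?

For a time series conditioned on its past there is no obstruction. Any function is a conditional median, and the rest of the conditional law remains free; see Koenker and Xiao [5] for the linear case. In space the conditional laws of neighbouring sites have to be compatible. Gao et al. [6] and Lu et al. [7] use additive spatial regressions as approximations. Ali et al. [8] assume additive conditional quantiles at finitely many levels on a graph. They raise the question of the corresponding joint law and note that the available answers concern exponential families.

We show that, for monotone fields, a restriction on one quantile is a restriction on the whole conditional law. Under the assumptions of Section 3, one linear conditional quantile on $\mathbb R$ forces the field to be auto-normal (Theorem 4.1). Under the symmetry condition, or the tail and range conditions, one generalized additive quantile characterizes the auto-models (Theorem 4.2). Theorem 4.3 realizes the admissible additive quantiles on a bounded interval. No mixing or moment condition is used.

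Besag [9] derived the auto-models by assuming pair interactions and exponential family conditionals. In Theorem 4.2 the exponential form is a conclusion, and under the tail and range conditions so is the pair form. Characterizations by prescribed conditional families are surveyed by Arnold et al. [10], and Bryc [11] treats stationary sequences with prescribed conditional moments.

The closest result known to us is that of Barnes et al. [12]. They prove that if a signal is observed in Gaussian noise and its posterior median is linear, then the signal is Gaussian. There the interaction is given and only the prior is unknown, whereas here all the interactions are unknown as well. Lemma 4.6(b) extends their uniqueness statement, for positive continuous densities, to every level and to non-Gaussian kernels. For independent samples from a location family, characterizations of normality by optimality of the sample mean can be found in Kagan et al. [13].

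Section 2 introduces the models and Section 3 the assumptions. The main results are in Section 4. Section 5 applies them to prediction and gives three examples that mark their limits. The remaining proofs are in the Appendix.

## 2. Conditional Quantile Models

Let $(\xi_i,\ i\in S)$ be a random field on a finite or countable set of sites, with $\xi_i$ taking values in an open interval $I_i$. Each site has a finite vicinity $\mathcal U_i\subset S\setminus\{i\}$, whose elements are its neighbours. Put $X_i=(\xi_j,\ j\in\mathcal U_i)$, and let $f_i(y\mid x)$ be the conditional density of $\xi_i$ given $X_i=x$.

We call the field *stationary* when $S=\mathbb Z^N$, its law is shift invariant, $\mathcal U_i=i+\mathcal U$, $I_i=I$ and $f_i=f$. We then write $d=\operatorname{Card}\mathcal U$.

For $\alpha\in(0,1)$, the conditional quantile $q_{i,\alpha}(x)$ is defined by

$$\int_{I_i}\big(\alpha-\mathbb 1_{\{y\le q_{i,\alpha}(x)\}}\big)f_i(y\mid x)\,dy=0.\tag{2.1}$$

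It is *linear* if

$$q_{i,\alpha}(x)=b_i+\sum_{j\in\mathcal U_i}b_{ij}x_j ,\tag{2.2}$$

and *generalized additive* if

$$q_{i,\alpha}(x)=G_i\Big(\sum_{j\in\mathcal U_i}g_{ij}(x_j)\Big)\tag{2.3}$$

for some continuous functions $g_{ij}$ and some function $G_i$. The form (2.3) contains the linear, additive and single-index models.

The field is an *auto-model* if

$$f_i(y\mid x)\ \propto\ \pi_i(y)\exp\Big\{T_i(y)\sum_{j\in\mathcal U_i}\beta_{ij}T_j(x_j)\Big\},\qquad \beta_{ij}=\beta_{ji},\tag{2.4}$$

with continuous $T_i$ and $\pi_i$. Here and below, $\propto$ means equality up to a factor that does not depend on $y$. The field is *auto-normal* if every $f_i(\cdot\mid x)$ is normal, with a mean affine in $x$ and a variance free of $x$.

## 3. Assumptions

### 3.1. General Assumptions

**(H₁)** For every $i$, $f_i(\cdot\mid X_i)$ is a conditional density of $\xi_i$ given all the other sites.

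**(H₂)** The function $f_i$ is positive and continuous on $I_i\times\prod_{j\in\mathcal U_i}I_j$. The scores $s_{ij}(y,x)=\partial\log f_i(y\mid x)/\partial x_j$ exist and are continuous.

### 3.2. Dependency Conditions

#### 3.2.1. Monotonicity Condition

**(H₃)** For all $i$, $j\in\mathcal U_i$ and $x$, the function $y\mapsto s_{ij}(y,x)$ is strictly monotone.

By continuity, the direction of monotonicity does not depend on $x$. It may vary from one neighbour to another. When all the scores increase, H₃ is a strict form of the usual notion of an attractive field.

#### 3.2.2. Local Dependence Condition

The mixed difference of a function $L$ in two variables is $L(a,b)-L(a',b)-L(a,b')+L(a',b')$. Two neighbours $j\ne k$ of $i$ are *separated* if the mixed differences of $\log f_i$ in $(y,x_j)$ do not depend on $x_k$. This relation is symmetric in $j$ and $k$. The field has *pair interactions* if any two neighbours of any site are separated.

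**(H₄)** For every $i$, the graph on $\mathcal U_i$ whose edges are the separated pairs is connected and contains an odd cycle.

By Lemma 4.4, H₄ is automatic for a stationary field whose vicinity is not contained in a line.

#### 3.2.3. Side Conditions

We need only one of the following conditions at a time.

**(H₅)** (Tails.) For all $i$, $x$ and $x'$, the ratio $f_i(y\mid x')/f_i(y\mid x)$ has a limit in $[0,\infty]$ as $y$ tends to either end of $I_i$.

**(H₆)** (Ellipticity.) All the $I_i$ equal $\mathbb R$, and there are constants $C_i$ such that, for all $j$, $x$, $y$ and $y'$,

$$C_i^{-1}|y-y'|\le |s_{ij}(y,x)-s_{ij}(y',x)|\le C_i|y-y'|.\tag{3.1}$$

**(H₇)** (Symmetry.) The field is stationary, $d\ge6$, and $f(y\mid x)\propto\pi(y)\exp\sum_{u\in\mathcal U}\phi_u(y,x_u)$ with $\phi_u=\phi_{-u}$.

None of these conditions restricts the one-site potential. Condition H₅ only excludes oscillation, and it holds, for example, for polynomial or rational interactions. Condition H₆ holds for interactions $-V(x_i-x_j)$ with $V''$ between two positive constants. Condition H₇ asks nothing of the tails. It covers symmetric pair interactions on the eight-site vicinity of [1] and between nearest neighbours of $\mathbb Z^N$, $N\ge3$.

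## 4. Characterization Results

Our principal result is the following.

**Theorem 4.1.** *Let $I_i=\mathbb R$ for all $i$. Assume H₁–H₄ and one of H₅, H₆, H₇. If at each site $i$ there is one level $\alpha_i\in(0,1)$ at which $q_{i,\alpha_i}$ is linear, then the field is auto-normal.*

The next theorem allows nonlinear quantiles and arbitrary intervals.

**Theorem 4.2.** *Assume H₁–H₄ and fix levels $\alpha_i\in(0,1)$. Assume also either H₇, or H₅ together with the range condition*

$$x_k\longmapsto q_{i,\alpha_i}(x)\ \text{ maps } I_k \text{ onto } I_i\tag{4.1}$$

*for all $i$, all $k\in\mathcal U_i$ and all values of the other coordinates. Then the quantiles $q_{i,\alpha_i}$ are generalized additive if and only if the field is an auto-model. In that case (2.4) can be written so that $g_{ij}-\beta_{ij}T_j$ is constant for all $i$ and $j\in\mathcal U_i$.*

Thus, for a stationary field covered by Theorem 4.2, the components of an additive quantile are multiples of one function, up to constants, with the same coefficient at $u$ and $-u$. On a bounded interval such models do exist.

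**Theorem 4.3.** *Let $I$ be a bounded open interval, and let $\mathcal U\subset\mathbb Z^N\setminus\{0\}$ be finite, nonempty and symmetric. Let $T$ be strictly increasing and of class $\mathcal C^1$ on $\bar I$, and let $\beta_u=\beta_{-u}\neq0$. Suppose that*

$$m(x)=b+\sum_{u\in\mathcal U}\beta_uT(x_u)$$

*maps $\bar I^{\,d}$ into $I$. Then, for every $\alpha\in(0,1)$, there is a stationary auto-model on $I$ that satisfies H₁–H₃ and has $q_\alpha=m$.*

The first two theorems rest on three lemmas. The first contains a form of Brook's classical compatibility relation [14].

**Lemma 4.4.** *Assume H₁–H₃.*

*(i) Each finite-dimensional law of the field is equivalent to Lebesgue measure on the corresponding product of intervals. For $i\neq j$, the functions $\log f_i$ and $\log f_j$ of the configuration have the same mixed differences in $(x_i,x_j)$. Consequently the neighbour relation is symmetric, and two neighbours of a site that are not neighbours of each other are separated.*

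*(ii) H₄ holds if the field is stationary and $\mathcal U$ is not contained in a line. It also holds if the field has pair interactions and every site has at least three neighbours.*

The other two lemmas concern the effect of one neighbour. Let $I$ and $J$ be open intervals. A *monotone family* is a family $(f_t,\ t\in J)$ of positive probability densities on $I$ such that $f_t(y)$ and $s(y,t)=\partial_t\log f_t(y)$ are jointly continuous and $s$ is strictly increasing in $y$.

Fix $\alpha$, and let $m(t)$ be the $\alpha$-quantile of $f_t$. The function $m$ is continuous by Scheffé's lemma. It is strictly increasing because the likelihood ratios are strictly increasing. We call a function $g$ *neutral* if it is continuous on $I$, integrable under every $f_t$, and

$$\int_I\big(\alpha-\mathbb 1_{\{y\le m(t)\}}\big)g(y)f_t(y)\,dy=0\qquad\text{for all }t\in J.\tag{4.2}$$

The neutral functions form a vector space that contains the constants. For positive $g$, (4.2) says that reweighting the family by $g$ leaves its $\alpha$-quantiles unchanged.

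**Lemma 4.5.** *Consider a monotone family.*

*(i) There are probability measures $P_t$, equivalent to Lebesgue measure on $I$, such that every neutral $g$ satisfies*

$$g(m(t))=\int g\,dP_t\qquad\text{for almost every }t.\tag{4.3}$$

*(ii) Suppose that $m(J)=I$. If a neutral function takes both signs, then it takes both signs in every neighbourhood of one of the two ends of $I$.*

**Lemma 4.6.** *A positive function $h$ that is neutral for a monotone family is constant in each of the following cases.*

*(a) $m(J)=I$, and $h$ has a limit in $[0,\infty]$ at each end of $I$.*

*(b) $I=J=\mathbb R$, $m(t)=t$, and $C^{-1}|y-y'|\le|s(y,t)-s(y',t)|\le C|y-y'|$ for some $C$ and all $y,y',t$.*

*(c) $h^2$ is neutral too.*

**Proof of Theorems 4.1 and 4.2.** In an auto-model, every quantile at site $i$ is a function of $\sum_j\beta_{ij}T_j(x_j)$. This gives one implication of Theorem 4.2.

Now assume (2.3) at the levels $\alpha_i$. In the case of Theorem 4.1 take $g_{ij}(x_j)=b_{ij}x_j$. Fix a site $i$ and write $f=f_i$, $q=q_{i,\alpha_i}$. By H₃, varying one coordinate $x_k$ produces a monotone family in $t=x_k$ or in $t=-x_k$. Hence $q$ is strictly monotone in each coordinate, and each $g_{ij}$ is injective. We may therefore use the coordinates $z_j=g_{ij}(x_j)$, which range over an open box. In the case of Theorem 4.1 all the $b_{ij}$ are nonzero, so (4.1) holds.

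A $(j,j')$*-move* changes $z_j$ and $z_{j'}$ while keeping their sum and all other coordinates fixed. It does not change $q$. Call the pair $\{j,j'\}$ *inert* if no such move changes the density $f(\cdot\mid x)$.

*Step 1. The inert pairs form a connected graph on $\mathcal U_i$.*

Suppose first that the side condition in use is H₅ or H₆. Let $j\ne j'$ both be separated from $k$, and let $x'$ be obtained from $x$ by a $(j,j')$-move. By separation,

$$f(y\mid x')\propto h(y)f(y\mid x),\tag{4.4}$$

where $h$ is positive and continuous and does not depend on the common coordinate $x_k=x'_k$. Since $q(x')=q(x)$ for every value of $x_k$, the function $h$ is neutral for the family obtained by varying $x_k$.

Under H₅ and (4.1), Lemma 4.6(a) applies. Condition H₆ is used only when $q$ is linear. In that case we take $t=q(x)$, an affine function of $x_k$, as the parameter, and Lemma 4.6(b) applies. In both cases $h$ is constant, so $\{j,j'\}$ is inert. By H₄, any two neighbours are joined by a walk of even length in the graph of separated pairs. The claim follows.

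Suppose now that H₇ holds. Let $u,v\in\mathcal U$ with $v\ne\pm u$, and choose $k\in\mathcal U\setminus\{\pm u,\pm v\}$. Consider a move of $(x_u,x_v)$ from $(a,b)$ to $(a',b')$. Whatever the other coordinates are, it multiplies the density, up to normalization, by

$$h(y)=\exp\{\phi_u(y,a')+\phi_v(y,b')-\phi_u(y,a)-\phi_v(y,b)\}.$$

Start from a configuration with $(x_u,x_v)=(x_{-u},x_{-v})=(a,b)$ and make this move. Then exchange $x_u$ with $x_{-u}$ and $x_v$ with $x_{-v}$, which leaves the density unchanged, and make the move again. The density has been multiplied first by $h$ and in total by $h^2$. The quantile has never changed, whatever the value of $x_k$.

Hence $h$ and $h^2$ are neutral for the family obtained by varying $x_k$, and $h$ is constant by Lemma 4.6(c). So all pairs $\{u,v\}$ with $v\neq\pm u$ are inert, and these pairs form a connected graph.

*Step 2. The conditional densities form an exponential family.*

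Fix $y,y_0\in I_i$ and put $L(z)=\log f(y\mid x)-\log f(y_0\mid x)$. By Step 1, the directions of the moves of inert pairs span the hyperplane $\{\sum z_j=0\}$. So $L$ is locally constant on each slice $\{\sum z_j=r\}$ of the box. The slices are convex, and therefore $L(z)=\lambda(\sum z_j)$ with $\lambda$ continuous.

Since a separated pair exists,

$$\lambda(r+a+a')-\lambda(r+a)-\lambda(r+a')+\lambda(r)=0$$

for all small $a$ and $a'$, locally uniformly in $r$. Hence $\lambda$ is affine. Letting $y$ vary, we obtain

$$f_i(y\mid x)\propto\pi_i(y)\exp\Big\{T_i(y)\sum_{j}g_{ij}(x_j)\Big\}\tag{4.5}$$

with continuous $\pi_i>0$ and $T_i$. By H₃, $T_i$ is strictly monotone.

*Step 3. The field is an auto-model.*

For neighbours $i$ and $j$, Lemma 4.4(i) and (4.5) give

$$\frac{g_{ij}(x_j)-g_{ij}(x_j')}{T_j(x_j)-T_j(x_j')}=\frac{g_{ji}(x_i)-g_{ji}(x_i')}{T_i(x_i)-T_i(x_i')}\qquad(x_i\neq x_i',\ x_j\ne x_j').$$

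The two sides involve different variables, so both equal a nonzero constant $\beta_{ij}=\beta_{ji}$. Thus $g_{ij}-\beta_{ij}T_j$ is constant. Absorbing these constants into $\pi_i$ gives (2.4) and proves Theorem 4.2.

*Step 4. The linear case.*

Here the $g_{ji}$ are linear, so $T_i$ is affine by Step 3. Then (4.5) takes the form $f(y\mid x)\propto\pi(y)e^{\theta y q(x)}$ for a constant $\theta$. The quantiles of the density proportional to $\pi(y)e^{ry}$ increase with $r$. Hence $\theta>0$, and we write $\theta=\sigma^{-2}$.

Let $n_t$ be the normal density with variance $\sigma^2$ and $\alpha_i$-quantile $t$. Then $f(y\mid x)\propto h(y)\,n_{q(x)}(y)$ for one positive continuous function $h$. As $q$ takes every real value, $h$ is neutral for the family $(n_t)$. By Lemma 4.6(b) it is constant, so $f(\cdot\mid x)=n_{q(x)}$. ∎

**Remark 4.7.** Taking $T(y)=y$ in Theorem 4.3 gives bounded, hence non-Gaussian, monotone fields with a linear median. So the assumption $I_i=\mathbb R$ cannot be dropped from Theorem 4.1. Under H₁–H₃ and H₇, Theorem 4.2 shows that a bounded field with a linear quantile still has the bilinear interaction of the auto-normal scheme. Only its one-site factor differs.

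**Remark 4.8.** We do not know whether H₃, or the side conditions, can be removed from Theorem 4.1. First-order Markov chains violate H₄ and are not covered. For the four-site vicinity in $\mathbb Z^2$, Theorem 4.2 applies only under H₅ and (4.1).

## 5. Application

### 5.1. Prediction Procedure

Consider a stationary field, and write $F^x$ for the conditional distribution function of $\xi_0$ given $X_0=x$. A prediction bound $\tilde q(X_0)$ has conditional coverage $F^{X_0}(\tilde q(X_0))$.

**Corollary 5.1.** *(i) Suppose that a stationary field with $I=\mathbb R$ satisfies H₁–H₄ and one of H₅–H₇, and that it is not auto-normal. Then, for every $\alpha\in(0,1)$,*

$$\inf_{\tilde q\ \mathrm{affine}}E\big|F^{X_0}(\tilde q(X_0))-\alpha\big|>0.\tag{5.1}$$

*If moreover $E|\xi_0|<\infty$, every affine predictor has a strictly larger mean absolute error than the conditional median.*

*(ii) Suppose that a stationary field satisfies the assumptions of Theorem 4.2 at the level $1/2$, and that its conditional median is generalized additive. Then every conditional quantile is a function of the conditional median.*

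**Proof.** If the infimum in (5.1) were zero, a sequence of affine functions would converge to $q_\alpha$ almost surely. By Lemma 4.4(i), it would converge Lebesgue almost everywhere. Convergence at $d+1$ affinely independent points makes the coefficients converge. The continuous function $q_\alpha$ would then be affine, contrary to Theorem 4.1.

In particular, every affine function differs from the conditional median with positive probability. Since that median is the unique minimizer of the conditional absolute error, the second assertion follows.

For (ii), note that in (2.4) the conditional law depends on $x$ only through one index. The median is a strictly monotone function of that index. ∎

So, for the fields in (i), linear quantile autoregression has a conditional coverage error at every level, and no sample size removes it. In the situation of (ii), both ends of a predictive interval depend on the $d$ neighbours only through the median predictor.

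### 5.2. Examples

In Models 1 and 2, $\mathcal U$ is a finite symmetric vicinity in $\mathbb Z^N$ with $d\ge6$.

**Model 1** (two-sided intervals). Theorem 4.1 says that one exact one-sided linear bound forces normality. One exact two-sided interval does not. The construction adapts the cosine perturbation used in [12] for $L^p$ losses with $p>2$.

Let $\varphi$ be the standard normal density. Fix $c>0$ and put $\gamma=\int_{-c}^c\varphi$. An integration by parts gives

$$M(\omega):=\int\big(\mathbb 1_{\{|z|\le c\}}-\gamma\big)\varphi(z)\cos(\omega z)\,dz=\frac{2\varphi(c)\sin(\omega c)}{\omega}+O(\omega^{-2}).$$

Hence $M$ has a zero $\omega>0$. Let $m(x)=\sum_u\beta_ux_u$, with $\beta_u=\beta_{-u}\ne0$ and $\sum|\beta_u|<1$, and set

$$f(y\mid x)\propto\varphi(y-m(x))\,(1+\varepsilon\cos\omega y).\tag{5.2}$$

For small $\varepsilon>0$, the corresponding laws on large discrete tori are even and uniformly log-concave, hence tight. Any weak limit point is a stationary field with the conditional densities (5.2). It satisfies H₁–H₇ and is not auto-normal. Nevertheless,

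$$\int\big(\mathbb 1_{\{|y-m|\le c\}}-\gamma\big)\varphi(y-m)(1+\varepsilon\cos\omega y)\,dy=\varepsilon M(\omega)\cos(\omega m)=0 .$$

So the interval $m(X_0)\pm c$ has conditional coverage exactly $\gamma$.

**Model 2** (H₃ is needed in Theorem 4.2). Take a nonzero $\psi_0\in\mathcal C_c^\infty(0,1)$. The functions $1,\psi_0,\dots,\psi_0^{d-1}$ are linearly independent, so the map $\psi\mapsto(\int\psi^r)_{1\le r\le d}$ has a surjective differential at $\psi_0$. Hence there is $\psi_1\in\mathcal C_c^\infty(0,1)$ with $\int\psi_1^r=\int\psi_0^r$ for $2\le r\le d$ and $\int\psi_1\neq\int\psi_0$.

Let $\psi$ consist of $\psi_0$ transported affinely to $(0,\alpha)$ and $\psi_1$ transported affinely to $(\alpha,1)$. Then $\psi$ vanishes near $\alpha$. The integral $\int(\alpha-\mathbb 1_{\{y\le\alpha\}})\psi^r$ is zero for $2\le r\le d$ and equals some $\kappa\ne0$ for $r=1$. Consider a stationary Gibbs field on $(0,1)$ with

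$$f(y\mid x)\propto\prod_{u\in\mathcal U}\big(1+\varepsilon\psi(y)\psi(x_u)\big).\tag{5.3}$$

Expanding the product in (2.1) gives, for small $\varepsilon>0$,

$$q_\alpha(x)=\alpha+\varepsilon\kappa\sum_u\psi(x_u).$$

This field satisfies H₁, H₂, H₄ and H₇. It is not an auto-model, because $\log(1+\varepsilon ab)$ is not the product of a function of $a$ and a function of $b$.

**Model 3** (H₄ is needed in Theorem 4.1). Let $S$ be finite with at least two sites. Let $Q$ be a positive definite quadratic form with no vanishing cross coefficient, and take the joint density proportional to $e^{-Q}(1+Q)^{-\varepsilon}$. The Hessian of $\log(1+Q)$ is bounded, so H₁–H₃ and H₆ hold for small $\varepsilon>0$. Each conditional law is symmetric about a linear function of the other coordinates, but it is not normal.

## Appendix

We prove the three lemmas and then Theorem 4.3.

**Proof of Lemma 4.4.** (i) The conditional law of $\xi_i$ given any set of other sites is a mixture of the positive densities $f_i(\cdot\mid x)$. It is therefore equivalent to Lebesgue measure on $I_i$. Induction on the number of sites gives the first assertion.

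Let $\rho$ be the density of the field on a finite set containing $i$, $j$ and their vicinities. By H₁,

$$\rho=f_i\rho_i=f_j\rho_j\qquad\text{almost everywhere},$$

where $\rho_i$ does not depend on $x_i$ and $\rho_j$ does not depend on $x_j$. So the mixed differences of $\log f_i-\log f_j$ in $(x_i,x_j)$ vanish almost everywhere. By continuity they vanish everywhere.

By H₃, the mixed differences of $\log f_i$ in $(x_i,x_j)$ vanish identically if and only if $j\notin\mathcal U_i$. Hence the neighbour relation is symmetric. If $j,k$ are distinct neighbours of $i$ and $k\notin\mathcal U_j$, then $f_j$ does not involve $x_k$. So $j$ and $k$ are separated.

(ii) With pair interactions the graph in H₄ is complete, and the claim is clear. In the stationary case $\mathcal U=-\mathcal U$, and distinct $u,v\in\mathcal U$ are separated whenever $u-v\notin\mathcal U$.

Let $u^*$ be the largest element of $\mathcal U$ in the lexicographic order. It is separated from every negative element, including $-u^*$. Likewise $-u^*$ is separated from every positive element. So the graph is connected.

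To find a triangle, choose $u,v\in\mathcal U$ spanning a parallelogram of maximal area. This area is positive. By maximality, none of $2u$, $2u\pm v$, $u\pm2v$ lies in $\mathcal U$, and $u+v$ and $u-v$ do not both lie in $\mathcal U$. Replacing $v$ by $-v$ if necessary, assume $u-v\notin\mathcal U$. If $u+v\notin\mathcal U$, then $\{u,-u,v\}$ is a triangle. Otherwise $\{u,v,-u-v\}$ is one. ∎

**Proof of Lemma 4.5.** Fix $t_0\in J$ and renormalize the family by setting

$$\tilde f(y,t)=f_t(y)\exp\Big\{-\int_{t_0}^ts(m(r),r)\,dr\Big\}.$$

Then $\partial_t\log\tilde f(y,t)=s(y,t)-s(m(t),t)$, which has the sign of $y-m(t)$. Define

$$W(y,t)=\big(\alpha-\mathbb 1_{\{y\le m(t)\}}\big)\tilde f(y,t),\qquad w(y,t)=\big(s(y,t)-s(m(t),t)\big)W(y,t).\tag{A.1}$$

The two factors of $w$ have the same sign, so $w(y,t)>0$ for $y\ne m(t)$. For $y\in m(J)$ put $\pi(y)=\tilde f(y,m^{-1}(y))$.

For fixed $y$, the function $W(y,\cdot)$ has derivative $w(y,\cdot)$, apart from a downward jump of size $\pi(y)$ when $m(t)$ reaches $y$. Thus, for $t<t'$,

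$$W(y,t')-W(y,t)=\int_t^{t'}w(y,r)\,dr-\pi(y)\mathbb 1_{\{m(t)<y\le m(t')\}}.\tag{A.2}$$

Let $g$ be continuous and integrable under every $f_t$, and put $\Phi_g(t)=\int g(y)W(y,t)\,dy$. By (A.2), the function $|g(y)|\int_t^{t'}w(y,r)\,dr$ is integrable. Since $w\ge0$, Fubini's theorem applies and gives

$$\Phi_g(t')-\Phi_g(t)=\int_t^{t'}\!\!\int_I g(y)w(y,r)\,dy\,dr-\int_t^{t'}g(m(r))\,\nu(dr),$$

where $\nu$ is the image of $\pi(y)\,dy$ under $m^{-1}$.

Take $g=1$. As $\Phi_1=0$, the measure $\nu$ has the density $\int w(y,r)\,dy$, which is positive and almost everywhere finite. For almost every $r$ we can therefore define $P_r$ as the probability measure with density proportional to $w(\cdot,r)$. On the remaining null set take $P_r(dy)=f_r(y)\,dy$. We obtain

$$\Phi_g(t')-\Phi_g(t)=\int_t^{t'}\Big(\int g\,dP_r-g(m(r))\Big)\nu(dr).\tag{A.3}$$

If $g$ is neutral, then $\Phi_g=0$, and (i) follows.

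For (ii) we apply (A.3) to $|g|$, in the manner of Kato's inequality. Let $g$ be neutral and take both signs. By (i), for almost every $r$,

$$\int|g|\,dP_r>\Big|\int g\,dP_r\Big|=|g(m(r))|.$$

Hence $\Phi_{|g|}$ is strictly increasing. Since $\Phi_g=0$, we also have

$$\Phi_{|g|}=2\Phi_{g^+}=2\Phi_{g^-}.$$

Suppose that $g$ does not take both signs near the right end of $I$. For $t$ near the right end of $J$, one of $g^+,g^-$ then vanishes to the right of $m(t)$. As $W(\cdot,t)$ is negative elsewhere, $\Phi_{|g|}(t)\le0$. In the same way, if $g$ does not take both signs near the left end of $I$, then $\Phi_{|g|}(t)\ge0$ for $t$ near the left end of $J$. A strictly increasing function cannot have both properties. ∎

**Proof of Lemma 4.6.** (a) If $h$ is not constant, choose a number $a$ strictly between $\inf h$ and $\sup h$ and different from the two limits. The neutral function $h-a$ contradicts Lemma 4.5(ii).

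(c) Choose $t$ at which (4.3) holds for both $h$ and $h^2$. Then $h$ has variance zero under $P_t$. Since $P_t$ is equivalent to Lebesgue measure and $h$ is continuous, $h$ is constant.

(b) We prove a Harnack inequality and a maximum principle, and then use Lemma 4.5(ii). The letters $c$ and $K$ denote positive constants that depend only on $C$ and $\alpha$ and may change from line to line.

We keep the notation of the previous proof. Since $m(t)=t$,

$$\tilde f(y,t)=\pi(y)\exp\int_y^t\big(s(y,r)-s(r,r)\big)\,dr.$$

Hence $w(y,t)=p(y,t)\pi(y)$, where $p$ is continuous and

$$c\,|y-t|\,e^{-K(y-t)^2}\le p(y,t)\le Ke^{-c(y-t)^2}.\tag{A.4}$$

Let $g\ge0$ be neutral. As $\nu(dt)=\pi(t)\,dt$, (4.3) reads

$$g(t)\pi(t)=\int p(y,t)g(y)\pi(y)\,dy\qquad\text{for almost every }t.\tag{A.5}$$

Put $M_n=\int_n^{n+1}g\pi$. The lower bound in (A.4) gives $g\pi\ge cM_{n+l}$ on $[n,n+1]$ for $l=\pm2,\pm3$. So $M_n\ge cM_{n+l}$ for these $l$. Writing $1=3-2$, we get $M_{n\pm1}\le KM_n$, and therefore $M_{n+l}\le K^{|l|}M_n$ for all $l$. Together with the upper bound in (A.4), this yields

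$$cM_n\le g(t)\pi(t)\le KM_n\qquad(n\le t\le n+1).$$

Applying these estimates to $g$ and to the constant $1$, we obtain

$$g(y)\le Ke^{K|y-t|}g(t),\qquad \pi(y)\le Ke^{K|y-t|}\pi(t)\qquad(y,t\in\mathbb R).\tag{A.6}$$

By dominated convergence, (A.5) now holds for every $t$. We may thus take $P_t(dy)=p(y,t)\pi(y)\,dy/\pi(t)$ for every $t$. This density is at most $Ke^{-c(y-t)^2}$, and it is at least $c$ when $1\le|y-t|\le2$.

Let $A<t<B$. Run the Markov chain $(Z_n)$ with transition kernel $P$ from $t$, and let $\tau$ be its exit time from $(A,B)$. From any point of $[B-n,B)$, the chain leaves $(A,B)$ within $n$ steps with probability at least $c^n$. So $\tau$ is almost surely finite, and the expected number of visits to $[B-n,B)$ before $\tau$ is at most $nc^{-n}$.

The sequence $g(Z_n)$ is a nonnegative martingale, and $g$ is bounded on $[A,B]$. Hence $g(t)=Eg(Z_\tau)$. For $z\in[B-n,B-n+1)$ with $n\ge1$, (A.6) gives

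$$\int_B^\infty g\,dP_z\le Ke^{-c(n-1)^2}g(B).$$

Decomposing according to the position just before the exit, we find

$$E\big[g(Z_\tau);\,Z_\tau\ge B\big]\le Kg(B)\sum_{n\ge1}nc^{-n}e^{-c(n-1)^2}\le Kg(B).$$

The exit through $A$ is treated in the same way. Therefore

$$g(t)\le K\big(g(A)+g(B)\big)\qquad(A<t<B).\tag{A.7}$$

Now take $g=h-\inf h$ and suppose that $g\not\equiv0$. By (A.6), $g$ has no zero. Its lower limit is therefore $0$ at one end of $\mathbb R$, and (A.7) shows that $g$ tends to $0$ at that end. At the other end its lower limit is positive, since otherwise (A.7) would give $g\equiv0$. For small $a>0$, the neutral function $g-a$ is then negative near one end and positive near the other. This contradicts Lemma 4.5(ii). ∎

**Proof of Theorem 4.3.** Let $M=m(\bar I^{\,d})$, a compact subinterval of $I$. For $y,t\in\bar I$ put

$$k(y,t)=\exp\int_y^t\big(T(y)-T(r)\big)\,dr,\qquad p(y,t)=\big(\alpha-\mathbb 1_{\{y\le t\}}\big)\,\partial_tk(y,t).$$

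The function $p$ is continuous and nonnegative, and

$$\int_Ip(y,t)\,dt=1-\alpha\,k(y,\inf I)-(1-\alpha)\,k(y,\sup I).$$

Hence the positive operator $\mathcal K\pi(t)=\int p(y,t)\pi(y)\,dy$ has norm less than $1$ on $L^1(I)$. Its values are continuous functions on $\bar I$.

Let $\chi:\bar I\to[0,1]$ be continuous and equal to $1$ exactly on $M$. Let $\rho_+$ and $\rho_-$ be the restrictions of $1-\chi$ to the right and to the left of $M$, extended by zero. The Neumann series gives nonnegative continuous solutions of

$$\pi_\pm=\chi\,\mathcal K\pi_\pm+\rho_\pm .$$

Define

$$\Phi_\pm(t)=\int_I\big(\alpha-\mathbb 1_{\{y\le t\}}\big)k(y,t)\pi_\pm(y)\,dy .$$

Since $k(t,t)=1$, we have

$$\Phi_\pm'=\mathcal K\pi_\pm-\pi_\pm=(1-\chi)\mathcal K\pi_\pm-\rho_\pm.$$

So both functions are constant on $M$. The function $\Phi_+$ is positive at $\inf I$ and nondecreasing to the left of $M$, so its value on $M$ is positive. The function $\Phi_-$ is negative at $\sup I$ and nondecreasing to the right of $M$, so its value on $M$ is negative.

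Choose $\lambda>0$ such that $\Phi_++\lambda\Phi_-=0$ on $M$, and put $\pi=\pi_++\lambda\pi_-$. This function is continuous and positive on $\bar I$. For every $t\in M$, the density proportional to $k(\cdot,t)\pi$ has $\alpha$-quantile $t$.

Finally, $k(y,t)\pi(y)\propto\pi_0(y)e^{tT(y)}$ for a positive continuous function $\pi_0$ on $\bar I$. The densities

$$f(y\mid x)\propto\pi_0(y)\,e^{m(x)T(y)}$$

have the form (2.4), satisfy H₂ and H₃, and have $\alpha$-quantile $m(x)$. They come from a continuous, shift invariant, finite-range potential on a compact state space. Such a potential has a stationary Gibbs measure (Georgii [15, Chapters 4 and 5]), and this measure is the required field. ∎
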